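# Optimal Selectors for Geometric Factual Recall under Uniform Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How much nonlinear computation does a transformer need to recall facts held in its embeddings? Ravfogel et al. (2026) store $R$ bijections on $N$ subjects in the embeddings and retrieve them with an MLP "selector" of width $O(R\log N)$. We determine the optimal size of this selector in the architecture of their construction: one layer, uniform attention and no normalization. For every $N\ge R$, it suffices to use $R$ ReLU neurons of precision $O(\log R)$. For random bijections and large $R$, width times precision must be $\Omega(R\log R)$ in every embedding dimension. With no MLP, the best accuracy is $\Theta(R^{-1/3})$.

These bounds follow a general law. For any set of prompts of a fixed length with uniformly random answers, we determine up to a constant factor how many facts can be recalled by logits that are additive over tokens, plus a correction chosen from an optimal fixed list of $2^B$ candidates. As an application, we find the order of the best accuracy of a linear probe on pooled embeddings when subjects have random multi-token names.

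## 1 Introduction

Language models can keep facts in their attention and MLP weights, used as associative memories (Nichani et al., 2025). They can also keep them in their embeddings. Ravfogel et al. (2026) study the second possibility for $N$ subjects and $R$ relations, each relation a bijection onto a shared set of attributes. Their subject embedding concatenates the codes of the subject's $R$ attributes. Uniform attention adds it to the relation embedding, and an MLP of width $O(R\log N)$ selects the requested block.

In this account, the embeddings are cheap lookups and the selector does the computing. This leads to our question: *how small can the selector be, and how much can be recalled without one?*

Counting parameters does not answer it. The residual stream carries the embeddings directly to the output, and in high dimension this linear path has more free parameters than there are facts. When different relations have disjoint attribute sets, the linear path alone solves the task (Ravfogel et al., 2026, Theorem G.1).

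We use a different constraint. A table of facts that the linear path can recall is determined by how often each token occurs with each answer. The selector must supply whatever information these counts omit. We show that this constraint is tight up to a constant factor, for every set of prompts of a fixed length. The result also covers subjects with multi-token names, whose effect on linear decodability Ravfogel et al. leave to future work.

**Our contributions.** Unless stated otherwise, the model has one layer, uniform attention and no normalization, and $2\le R\le N$.

- **The optimal selector (Theorems 4.1 and 4.2).** For random bijections and large $R$, an MLP of width $m$ and precision $b$ needs $mb=\Omega(R\log R)$ to reach any constant accuracy. We attain this order with zero error and embedding dimension $O(R\log N)$. The optimal size thus does not grow with $N$.

- **A capacity law (Theorems 4.4 and 4.5).** For prompts of a fixed length and random facts satisfying a spread condition, an explicit optimization problem gives the number of recallable facts up to a constant factor. Without an MLP, the best accuracy on random bijections is $\Theta(R^{-1/3})$ (Corollary 4.6). For general prompts and a positive selector budget, the matching selector is an abstract table and need not be a small MLP.

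- **The cost of tokenization (Corollary 4.7).** Take random $\ell$-token names with position-specific tokens, each shared by $\rho$ names on average. Let the attribute be uniform over $M$ values, with $M$ at most the vocabulary size. Optimized over all embeddings, a linear probe on the pooled name has accuracy of order $(M^{\ell-1}/\rho^{\ell})^{1/(\ell+1)}$, clipped to $[1/M,1]$.

- **One learned head (Theorem 4.8).** If attention is learned, one head and no MLP recall any $R$ bijections. The one-layer construction of Ravfogel et al. uses $R$ heads.

## 2 Preliminaries and Problem Setup

We write $[N]=\{1,\dots,N\}$, and $\log$ is base 2.

### 2.1 Task Formulation: Recall from a Set of Prompts

Let $\Sigma_1,\dots,\Sigma_\ell$ be disjoint finite sets of tokens, and let $X\subseteq\Sigma_1\times\dots\times\Sigma_\ell$ be a nonempty set of prompts. Each prompt $x$ has a random answer $y_x\in[M]$. For $\kappa\ge1$, the facts are **$\kappa$-spread** if

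$$\Pr[\,y_x=z_x\text{ for all }x\in S\,]\le(\kappa/M)^{|S|}\qquad\text{for all }S\subseteq X,\ z\in[M]^S .$$

Independent uniform answers are $1$-spread.

The **bijection task** of Ravfogel et al. has $X=[N]\times[R]$, $M=N$ and $y_{(s,r)}=g_r(s)$, where $g_1,\dots,g_R$ are independent uniform bijections of $[N]$. It is $e$-spread, because $N(N-1)\cdots(N-k+1)\ge(N!)^{k/N}\ge(N/e)^k$.

### 2.2 Architecture

The model has one layer with uniform attention, residual connections and a ReLU MLP of width $m$. Let $\mathbf e_a\in\mathbb R^d$ be the embedding of token $a$. After attention, the last position holds $\mathbf h_x=\sum_i\phi(x_i)$, where $\phi(a)=W_V\mathbf e_a/\ell+\mathbf 1[a\in\Sigma_\ell]\,\mathbf e_a$. The logit of answer $v$ is $\langle\mathbf u_v,\mathbf h_x+\mathrm{MLP}(\mathbf h_x)\rangle$. After absorbing the biases into the last token, it takes the form

$$F(x,v)=\sum_{i=1}^{\ell}f(x_i,v)+o(x,v),\tag{1}$$

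$$o(x,v)=\sum_{j=1}^m\mathrm{out}_j(v)\,\mathrm{ReLU}\Big(\sum_{i=1}^{\ell}\mathrm{in}_j(x_i)\Big).\tag{2}$$

Conversely, every function of this form is computed by such a transformer with untied embeddings and $d=\operatorname{rank}(f)+2m$. Taking $W_V=\ell\cdot\mathrm{Id}$ makes $\phi$ arbitrary, and we use separate coordinates for $f$, the pre-activations and the activations.

The model **recalls** $x$ if $y_x$ is the unique maximizer of $F(x,\cdot)$. Its accuracy is the fraction of prompts it recalls.

The MLP has **precision $b$** if all the numbers $\mathrm{in}_j(a)$ and $\mathrm{out}_j(v)$ lie in a set of at most $2^b$ reals fixed before the facts are drawn. For example, $b_0$-bit fixed-point weights and embeddings give $b=O(b_0+\log d)$. We never restrict the precision or the rank of $f$.

More generally, a **$B$-bit selector**, for an integer $B\ge0$, is a nonempty family $\mathcal O$ of at most $2^B$ functions $o:X\times[M]\to\mathbb R$, fixed before the facts are drawn. A model with this selector has logits (1), where both $f$ and $o\in\mathcal O$ may depend on the facts. MLPs of width $m$ and precision $b$ form a selector with

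$$B=mb\Big(M+\sum_i|\Sigma_i|\Big).\tag{3}$$

In the bijection task this is at most $3Nmb$. Further hidden layers add only the bits of their own weights. We study

$$\mathrm{OPT}_B=\sup_{\mathcal O}\ \mathbb E\Big[\max_{f,\ o\in\mathcal O}\#\{x\in X: x\text{ is recalled}\}\Big],$$

where the supremum is over $B$-bit selectors. Tying the embeddings, or sharing tokens between positions, only restricts the model, so our impossibility results cover both.

## 3 Related Work

The closest work is Ravfogel et al. (2026). Their Theorem 4.1 solves the bijection task in dimension $O(R\log N)$, using either uniform attention and a two-hidden-layer MLP of width $O(R\log N)$, or $R$ learned heads. Their lower bound concerns multi-hop recall and is vacuous for large embeddings. Their probing experiments build on Hernandez et al. (2024).

Nichani et al. (2025) and Garcia et al. (2026) relate fact storage to the number of attention or MLP parameters. Barnfield et al. (2026) prove the sharp capacity of a linear memory with Gaussian embeddings, a threshold also derived by Giorlandino et al. (2026). Zucchet et al. (2026) bound capacity by counting sign patterns, in the tradition of Cover (1965). These capacities grow with the number of parameters. Our limits persist with learned embeddings of unbounded dimension.

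Several of our ingredients are classical.

- Lemma A.1 is a multiclass version, with an offset, of Chow's (1961) theorem that a threshold function is determined by its first moments.
- Giving each token the set of its answers, and intersecting these sets, is the memory of Willshaw et al. (1969). Its false positives resemble the spurious cliques in hypergraph reconstruction (Bresler et al., 2025).
- Identifying an element of a known list by a color is due to Witsenhausen (1976). The randomized version is the binning of Slepian and Wolf (1973).
- Thinning a set of tuples by an additive constraint and isolating the survivors by convexity goes back to Behrend (1946), Strassen (1987), and Coppersmith and Winograd (1990).

To our knowledge, the selector bounds and the two-sided capacity law are new.

## 4 Factual Recall with a Small Selector

We first settle the size of the selector in the bijection task. We then prove a bound for arbitrary prompts, match it by a construction, and apply both to tokenization.

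### 4.1 Warm-Up: The Optimal Selector for Bijections

Suppose that there is no MLP and that $g_1\ne g_2$. Both sides of

$$\sum_s\big[F((s,1),g_1(s))+F((s,2),g_2(s))\big]=\sum_s\big[F((s,1),g_2(s))+F((s,2),g_1(s))\big]$$

contain the same terms $f(a,v)$, so they are equal. Perfect recall would make the left side strictly larger, and is therefore impossible. Our first theorem makes this obstruction quantitative.

**Theorem 4.1.** *Consider the bijection task with $2\le R\le N$, and fix a $B$-bit selector. Let $n=\alpha NR$ be an integer, with $0<\alpha\le1$. The probability that some model with this selector recalls at least $n$ facts is at most*

$$2^B\left(\frac{2e^4}{\alpha^3R}\right)^{n}.$$

*If this probability exceeds $2^{-n}$, then $B>n(\log(\alpha^3R)-8)$. For MLPs of width $m$ and precision $b$, this gives*

$$mb>\tfrac13\,\alpha R\,\big(\log(\alpha^3R)-8\big).$$

The proof is in Appendix A.1. Once $o$ is fixed, a recalled set of triples $(s,r,v)$ is determined by its three projections onto pairs of coordinates. For constant $\alpha$, describing the projections takes about $\log R$ fewer bits per fact than describing the triples.

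This suggests a construction. The linear path should carry the unordered set of a subject's attributes, and the MLP should only say which member is wanted.

**Theorem 4.2.** *Let $2\le R\le N$ and let $b\ge2$ be an integer. For any bijections $g_1,\dots,g_R$, a one-layer transformer with uniform attention and untied embeddings of dimension $O(R\log N)$ recalls all $NR$ facts. Its MLP has one hidden layer, precision $b$ and width*

$$m=R\left\lceil\frac{2\log R}{b-1}\right\rceil .$$

Thus $mb=O(R\log R)$ whenever $b=O(\log R)$, and $b=\lceil2\log R\rceil+1$ gives exactly $R$ neurons. The subject embedding contains the plain sum of its attribute codes, together with a short tag for each relation. Only the tags enter the MLP.

If we count selector bits and allow errors, the leading constant is also determined.

**Corollary 4.3.** *Fix $\alpha\in(0,1)$. In the bijection task, the least $B$ with $\mathrm{OPT}_B\ge\alpha NR$ is $(\alpha+o(1))NR\log R$ as $R\to\infty$, uniformly in $N\ge R$. It is attained to this order by MLPs with $R$ neurons.*

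Both proofs are in Appendix A.2.

### 4.2 The Information Bottleneck for Arbitrary Prompts

Let $p\in[0,1]^X$, where $p_x$ is to be read as the probability that $x$ is recalled. Write $|p|=\sum_xp_x$. For a nonempty $I\subseteq[\ell]$, the **load** on the tokens of $x$ at positions $I$ is

$$L_I(x)=\sum_{x'\in X:\ x'_I=x_I}p_{x'} .$$

The **ambiguity** of $x$ is

$$\lambda_p(x)=M\max_{\pi}\prod_{I\in\pi}\min\Big\{1,\frac{L_I(x)}M\Big\},$$

where $\pi$ ranges over the partitions of $[\ell]$. Informally, $\lambda_p(x)$ is the number of answers that occur with every token of $x$ among the recalled facts. Define

$$\mathrm{Cap}_B=\sup\Big\{|p|\ :\ p\in[0,1]^X\setminus\{0\},\quad p_x\lambda_p(x)\le2^{B/|p|}\text{ for all }x\Big\}.\tag{4}$$

We call $p$ *feasible* if it satisfies these constraints. The quantity $\mathrm{Cap}_B$ depends only on $X$, $M$ and $B$.

**Theorem 4.4.** *For every set of $\ell$-token prompts, every $\kappa$-spread distribution of facts and every integer $B\ge0$,*

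$$\mathrm{OPT}_B\le 4^{\ell+1}e\kappa\cdot\mathrm{Cap}_B .$$

The proof, in Appendix A.3, uses a weighted form of the count behind Theorem 4.1. The weights are the recall probabilities of the optimal model itself. We show that they become feasible after rescaling and discarding at most half of their mass.

### 4.3 A Matching Construction

**Theorem 4.5.** *Under the assumptions of Theorem 4.4,*

$$\mathrm{OPT}_B\ge\frac{\mathrm{Cap}_B}{72\,\kappa\,\ell^{\ell}(\ell+2)} .$$

*For $B=0$, this bound is attained with $o=0$, that is, by a transformer with uniform attention and no MLP.*

Hence $\mathrm{OPT}_B=\Theta_{\ell,\kappa}(\mathrm{Cap}_B)$ for every set of prompts.

The full proof is in Appendix A.4. We place tokens and answers at random on a line, and place a prompt at the sum of its tokens' locations. We keep a fact only if its answer lands within distance about $p_x$ of its prompt. Each token stores the set of answers of its kept facts. The model returns the nearest answer that belongs to all $\ell$ sets, and this rule has additive logits.

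Discarding facts in this way helps twice: it shrinks the sets, and it leaves only nearby answers as competitors. For $B>0$, the selector removes the remaining competitors.

In the bijection task, a constant $p_x=\alpha$ gives load $\alpha R$ on a subject and $\alpha N$ on a relation. For $B=0$, condition (4) becomes $\alpha^3R\le1$.

**Corollary 4.6.** *In the bijection task with $2\le R\le N$, the best expected accuracy of a one-layer transformer with uniform attention and no MLP is $\Theta(R^{-1/3})$. The upper bound holds in every dimension. The lower bound is attained with untied real embeddings of dimension $3R+1$.*

The linear path alone therefore recalls on the order of $R^{2/3}$ facts per subject.

### 4.4 Subjects with Multi-Token Names

Now fix one relation and let $X$ be the set of subject names. Two natural readouts have the form (1) with $o=0$.

The first is an affine probe on the sum or mean of a name's token embeddings. The second is a one-layer transformer with one *learned* head and no MLP, reading the name followed by the relation token. Its query is fixed, so multiplying its logits by the softmax denominator makes them additive without changing the prediction.

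**Corollary 4.7.** *Fix $\ell\ge2$ and $\kappa$. Let $|\Sigma_i|=V$ for all $i$, let $2\le M\le V\le N\le V^\ell$, and put $\rho=N/V$. Let $X$ consist of $N$ names, and let the facts be $\kappa$-spread given $X$. Define*

$$\alpha^*=\max\left\{\frac1M,\ \min\left\{1,\Big(\frac{M^{\ell-1}}{\rho^{\ell}}\Big)^{\frac1{\ell+1}}\right\}\right\}.$$

1. *For every $X$, the best expected accuracy of additive logits is $O(\alpha^*)$.*
2. *For a uniformly random $X$, it is $\Theta(\alpha^*)$.*
3. *Fix a positive target accuracy, and suppose that $\lambda=\min\{M,\rho^\ell/M^{\ell-1}\}$ exceeds a sufficiently large constant. For every $X$, reaching this expected accuracy requires $B=\Omega(N\log\lambda)$. An MLP on the pooled embedding therefore needs $mb=\Omega(\rho\log\lambda)$.*

The proof is in Appendix A.5. With two-token names, linear decodability begins to decay once each token is shared by about $\sqrt M$ names, although each token has $M$ free logits.

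For example, let the answer be the first token of $g(s)$, for a random bijection $g$ of the names. If every first token begins $O(\rho)$ names, these facts are $O(1)$-spread with $M=V$. As $N$ grows, constant probe accuracy then requires $V=\Omega(N^{\ell/(2\ell-1)})$. For two-token names this is $N^{2/3}$, whereas $\sqrt N$ tokens per position suffice to spell the names.

### 4.5 Breaking the Lower Bound with Learned Attention

When the relation varies, a learned attention weight can depend jointly on the subject and the relation. This one scalar can carry the tag of Theorem 4.2.

**Theorem 4.8.** *Let $2\le R\le N$. For any bijections $g_1,\dots,g_R$, a one-layer transformer with one learned softmax head, no MLP and untied embeddings of dimension $O(R\log N)$ recalls all $NR$ facts.*

The proof is in Appendix A.2. The theorem shows that the width bound of Theorem 4.1 needs its assumption on attention. Table 1 summarizes the results for bijections.

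| Attention | Selector | Accuracy | Reference |
|---|---|---|---|
| Uniform | MLP of width $O(R\log N)$ | $1$ | Ravfogel et al. |
| Uniform | MLP with $mb=\Theta(R\log R)$, which is optimal | $1$ | Theorems 4.1, 4.2 |
| Uniform | None | $\Theta(R^{-1/3})$ | Corollary 4.6 |
| Learned | $R$ heads, no MLP | $1$ | Ravfogel et al. |
| Learned | One head, no MLP | $1$ | Theorem 4.8 |

*Table 1: One-layer recall of $R$ random bijections on $N\ge R$ subjects.*

## 5 Discussion

Under uniform attention, geometric recall divides into two jobs. The residual stream can say which attributes belong to a subject. The selector must match them to relations, at a cost of about $\log R$ bits per fact, and larger embeddings do not lower this cost.

Two observations of Ravfogel et al. are consistent with this picture. First, most errors of their models just below capacity return an attribute of the right subject under the wrong relation. Every error on a tagged prompt in the construction for Corollary 4.3 has this form. Second, the accuracy of their embedding-level probe falls from above 97% with single-token entities to 71% with word-level tokens. Corollary 4.7 shows that tokenization can force such a loss. We do not claim that it accounts for those particular numbers.

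**Limitations.** Our results concern expressivity, and we do not show that training finds these constructions. The constants are loose: the width bound of Theorem 4.1 is informative only for $R>256$. That bound also needs finite MLP precision, and the case of real-valued neurons remains open. We do not cover normalization before the MLP, which introduces another nonlinear interaction between tokens. The constants in the capacity law depend on $\ell$ and $\kappa$, so the law need not be tight for long prompts or very skewed attributes. Finally, we do not know whether a small MLP attains Theorem 4.5 for every set of prompts when $B>0$.

## Appendix A: Proofs from Section 4

For $S\subseteq X$, call $z\in[M]^S$ **$o$-realizable** if some $f$ makes $z_x$ the unique maximizer of (1) for every $x\in S$. The **histogram** of $z$ is

$$H_z(a,v)=\#\{x\in S:\ x\text{ contains }a,\ z_x=v\}.$$

**Lemma A.1.** *Fix $S$ and $o$. Two $o$-realizable labelings of $S$ with the same histogram are equal.*

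*Proof.* Suppose that $z\ne z'$ have the same histogram, and let $F$ be logits realizing $z$. Then $\sum_{x\in S}F(x,z_x)>\sum_{x\in S}F(x,z'_x)$. The additive part contributes $\sum_{a,v}H_z(a,v)f(a,v)$ to both sides. Hence $\sum_xo(x,z_x)>\sum_xo(x,z'_x)$. Logits realizing $z'$ give the reverse inequality, a contradiction. ∎

### A.1 Proof of Theorem 4.1

Suppose that at least $n$ facts are recalled. Then $y$ agrees with an $o$-realizable labeling $z$ of some set $S$ of size $n$, for some $o\in\mathcal O$. This $z$ is injective within each relation. By Lemma A.1, the triple $(o,S,z)$ is determined by four choices.

1. The function $o$ has at most $2^B$ possibilities.
2. The set $S$ has at most $\binom{NR}{n}\le(e/\alpha)^n$ possibilities.
3. The pairs $(r,z_{(s,r)})$ are distinct, so their set has at most $(e/\alpha)^n$ possibilities.
4. The multiset of pairs $(s,z_{(s,r)})$ has at most $\binom{N^2+n-1}{n}\le(2eN/(\alpha R))^n$ possibilities, since $n\le N^2$.

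Each $z$ agrees with $y$ with probability at most $(e/N)^n$. Multiplying gives the stated bound.

If $B\le n(\log(\alpha^3R)-8)$, this bound is at most $(2e^4/256)^n\le2^{-n}$. The claim about MLPs follows from $B\le3Nmb$. ∎

### A.2 Proofs of Theorem 4.2, Corollary 4.3 and Theorem 4.8

Fix the bijections. Let $A_s=\{g_r(s):r\in[R]\}$, $d_0=\lceil15R\ln N\rceil$ and $\Lambda=5Rd_0$.

**Lemma A.2.** *There are codes $\xi_v\in\{\pm1\}^{d_0}$ such that the sums $\beta_s=\sum_{w\in A_s}\xi_w$ satisfy $\langle\beta_s,\xi_w\rangle>\langle\beta_s,\xi_v\rangle$ for all $s$, all $w\in A_s$ and all $v\notin A_s$. There is also a coloring $\chi$ of $[N]$ with $R^2$ colors that is injective on every $A_s$.*

*Proof.* Draw the codes uniformly, and fix $s,w,v$. The coordinates contribute independently to $\langle\beta_s,\xi_w-\xi_v\rangle$. With probability $1/2$, a coordinate's contribution $Z$ is zero because the two codes agree there. Otherwise it equals $2(1+U)$, where $U$ is a sum of fewer than $R$ independent signs. Hence

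$$\mathbb E\,e^{-Z/(2R)}\le\tfrac12+\tfrac12e^{-1/R}\cosh(1/R)^R\le\tfrac12\big(1+e^{-1/(2R)}\big)\le e^{-1/(5R)} .$$

The required inequality therefore fails with probability at most $e^{-d_0/(5R)}\le N^{-3}$. There are fewer than $N^3$ triples $(s,w,v)$, so suitable codes exist.

For the coloring, join two attributes if they lie in a common set $A_s$. Each attribute lies in at most $R$ of these sets, because the relations are bijections. The degrees are thus at most $R(R-1)$, and greedy coloring uses at most $R^2$ colors. ∎

We will also use the bound $|\langle\beta_s,\xi_v\rangle|\le Rd_0$.

**Proof of Theorem 4.2.** Let $Q=2^{b-1}$ and $k=\lceil2\log R/(b-1)\rceil$. Since $Q^k\ge R^2$, we can write the colors as tags $\chi(v)\in\{0,\dots,Q-1\}^k$. Index the neurons by $(r,j)\in[R]\times[k]$. For a subject $s$ and a relation token $r'$, set

$$\mathrm{in}_{r,j}(s)=\chi_j(g_r(s)),\qquad\mathrm{in}_{r,j}(r')=-Q\,\mathbf 1[r'\ne r],\qquad\mathrm{out}_{r,j}(v)=2\Lambda\chi_j(v),$$

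$$f(s,v)=\langle\beta_s,\xi_v\rangle,\qquad f(r',v)=-\Lambda\|\chi(v)\|^2 .$$

The numbers in the first line lie in a fixed set of size at most $2Q=2^b$. The dimension is at most $d_0+1+2Rk=O(R\log N)$.

On the prompt $(s,r)$ with answer $w=g_r(s)$, only the neurons $(r,j)$ can be active. Thus

$$F((s,r),v)=\langle\beta_s,\xi_v\rangle-\Lambda\|\chi(v)-\chi(w)\|^2+\Lambda\|\chi(w)\|^2 .$$

If $\chi(v)\ne\chi(w)$, then $v$ loses to $w$ because $\Lambda>2Rd_0$. If $\chi(v)=\chi(w)$ and $v\ne w$, then $v\notin A_s$, and $v$ loses by Lemma A.2. ∎

**Proof of Corollary 4.3.** For the lower bound, fix $\alpha'\in(0,\alpha)$ and put $n=\lceil\alpha'NR\rceil$. If $B\le n(\log(\alpha'^3R)-8)$, Theorem 4.1 gives $\mathrm{OPT}_B\le(\alpha'+2^{-n})NR$. This is less than $\alpha NR$ for large $R$. Now let $\alpha'$ tend to $\alpha$.

For the upper bound, use the preceding construction with $k=1$, $Q=\lceil R\log R\rceil$ and a uniformly random map $\chi:[N]\to\{0,\dots,Q-1\}$. Fix a set of $n_0=\lceil\alpha NR/(1-1/\log R)\rceil$ prompts, which is possible for large $R$. Store the correct tag for these prompts, and the tag $0$ for the others.

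A prompt in the fixed set is recalled unless another member of $A_s$ has the same tag. This has probability at most $R/Q\le1/\log R$. By averaging, some fixed $\chi$ gives expected accuracy at least $\alpha$. With $\chi$ fixed, $o$ is determined by the $n_0$ tags. Hence $B=\lceil n_0\log Q\rceil=(\alpha+o(1))NR\log R$ suffices. ∎

**Proof of Theorem 4.8.** Take the colors of Lemma A.2 in $[R^2]$, and put

$$\omega_{s,r}=\frac{\chi(g_r(s))}{R^2+1},\qquad\tau_s=\Big(\ln\frac{\omega_{s,r}}{1-\omega_{s,r}}\Big)_{r\in[R]} .$$

Use four blocks of sizes $d_0,1,R,R$. Embed subject $s$ as $(\beta_s,1,\tau_s,0)$ and relation $r$ as $(0,0,0,\mathbf b_r)$, where $\mathbf b_r$ is the $r$-th basis vector. The key reads the third block and the query reads the fourth. The value matrix projects onto the first two blocks.

From the relation token, the attention scores are $(\tau_s)_r$ for the subject and $0$ for itself. The subject therefore receives weight $\omega=\omega_{s,r}$, and the final state is $(\omega\beta_s,\omega,0,\mathbf b_r)$. Let

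$$\mathbf u_v=\big(\xi_v,\ 2\Lambda(R^2+1)\chi(v),\ 0,\ -\Lambda\chi(v)^2\mathbf 1_R\big).$$

Up to a term independent of $v$, the logit is

$$\omega\langle\beta_s,\xi_v\rangle-\Lambda\big(\chi(v)-(R^2+1)\omega\big)^2 .$$

As in the proof of Theorem 4.2, its unique maximizer is $g_r(s)$.

An error of at most $1/4$ in $(R^2+1)\omega$ still leaves a gap of at least $\Lambda/2>2Rd_0$ between the correct tag and any other. The entries of $\tau_s$ may therefore be rounded to $O(\log R)$ bits. ∎

### A.3 Proof of Theorem 4.4

Fix a $B$-bit selector. Call $S\subseteq X$ **recallable** if some model with this selector recalls all of $S$. This property depends on $y$ and passes to subsets.

**Lemma A.3.** *For every $q\in[0,1]^X$,*

$$\mathbb E\sum_{S\text{ recallable}}\ \prod_{x\in S}\frac{q_x\lambda_q(x)}{2^\ell\kappa}\ \le\ 2^B\exp(2^\ell|q|).$$

*Proof.* Only subsets of the support of $q$ contribute, so we restrict to that support. A *fragment* is a pair $\gamma=(I,x_I)$ with $I\ne\emptyset$. Its load $L_\gamma=L_I(x)$, computed from $q$, is positive. Moreover, $\sum_\gamma L_\gamma=(2^\ell-1)|q|$.

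For each $x$, fix a partition $\pi(x)$ attaining the maximum in $\lambda_q(x)$. Say that $x$ *uses* the fragments $(I,x_I)$ with $I\in\pi(x)$.

Fix $S$, and let $n_\gamma$ be the number of prompts in $S$ that use $\gamma$. Given a labeling of $S$, record for each fragment the multiset of labels of its users. These records determine the histogram, because each position of a prompt lies in exactly one fragment that the prompt uses.

We now count records. The expansion of $(1-t)^{-M}$ gives $\binom{M+n-1}{n}\le t^{-n}(1-t)^{-M}$ for $0<t<1$. Taking $t=L/(M+L)$ with $L>0$ yields

$$\binom{M+n-1}{n}\le\Big(1+\frac ML\Big)^ne^{L}\le\Big(\frac{2}{\min\{1,L/M\}}\Big)^{n}e^{L}.$$

Apply this with $(n,L)=(n_\gamma,L_\gamma)$ and multiply over all fragments. By Lemma A.1, for each $o$ the number of $o$-realizable labelings of $S$ is at most

$$e^{(2^\ell-1)|q|}\prod_{x\in S}\frac{2^\ell M}{\lambda_q(x)} .$$

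The spread condition then gives

$$\Pr[S\text{ is recallable}]\le2^Be^{(2^\ell-1)|q|}\prod_{x\in S}\frac{2^\ell\kappa}{\lambda_q(x)} .$$

Multiply by the weight of $S$ and sum over $S$. The lemma follows from $\sum_S\prod_{x\in S}q_x=\prod_x(1+q_x)\le e^{|q|}$. ∎

Let $S^*=S^*(y)$ be a largest recallable set, and put $p_x=\Pr[x\in S^*]$. We must bound $|p|=\mathbb E|S^*|$. Any single prompt is recallable, so $|p|\ge1$. Define

$$q=\frac p{2^{\ell+1}},\qquad K=2^\ell e\kappa,\qquad Y=\{x:\ q_x\lambda_q(x)>K\,2^{2B/|p|}\}.$$

The set $S^*\cap Y$ is recallable. Keeping only its term in Lemma A.3 gives

$$\mathbb E\big(e\,2^{2B/|p|}\big)^{|S^*\cap Y|}\le2^Be^{|p|/2}=\big(e\,2^{2B/|p|}\big)^{|p|/2}.$$

By Jensen's inequality, $\sum_{x\in Y}p_x=\mathbb E|S^*\cap Y|\le|p|/2$.

Let $q'$ equal $q/K$ outside $Y$ and zero on $Y$. Then

$$\frac{|p|}{2^{\ell+2}K}\le|q'|\le\frac{|p|}2 .$$

Ambiguity is monotone in the weights, so every $x$ satisfies $q'_x\lambda_{q'}(x)\le2^{2B/|p|}\le2^{B/|q'|}$. Thus $q'$ is feasible, and $|p|\le2^{\ell+2}K\,\mathrm{Cap}_B=4^{\ell+1}e\kappa\,\mathrm{Cap}_B$. ∎

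### A.4 Proof of Theorem 4.5

Let $p$ be feasible, and discard the prompts with $p_x=0$. Put

$$n=|p|,\qquad\Delta=2^{B/n},\qquad\delta=\frac1{12\kappa\ell^\ell},\qquad w_x=\frac{\delta p_x}{\ell+2},\qquad\mu=\sum_xw_x=\frac{\delta n}{\ell+2}.$$

It suffices to recall $\mu/6$ facts in expectation. If $n<12$, one fact is enough, and it can be recalled with $o=0$. Assume from now on that $n\ge12$.

**Step 1: The additive logits.** Draw $\theta_a$ uniformly from $[0,1]$ for each token $a$, and $\zeta_v$ uniformly from $[-1,\ell+1]$ for each answer $v$. All these draws are independent of each other and of $y$. Let $t_x=\sum_i\theta_{x_i}$, and let $J_x$ be the closed interval of length $\delta p_x$ centered at $t_x$.

Call $x$ **kept** if $\zeta_{y_x}\in J_x$. Since $J_x\subset[-1,\ell+1]$, this has probability $w_x$ given any $y$ and $\theta$. Let $A_a$ be the set of answers of the kept prompts containing $a$, and set

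$$f(a,v)=2\theta_a\zeta_v-\zeta_v^2/\ell-\mathbf 1[v\notin A_a].\tag{5}$$

Then

$$\sum_if(x_i,v)=t_x^2-(t_x-\zeta_v)^2-\#\{i:v\notin A_{x_i}\}.$$

For a kept prompt, the correct answer scores more than $t_x^2-1$. It therefore beats every answer missing from one of the sets $A_{x_i}$. It also beats every $v$ with $\zeta_v\notin J_x$.

Call $v\ne y_x$ a **rival** of $x$ if $\zeta_v\in J_x$ and $v\in A_{x_i}$ for all $i$. The correct answer of a kept prompt beats every other answer that is not a rival.

**Step 2: A density bound.** Fix $x$. Call prompts $x^1,\dots,x^k\ne x$ **separated** if either $k\le1$, or there are positions $i_1,\dots,i_k$ such that $x^j$ agrees with $x$ at $i_{j'}$ exactly when $j=j'$. Separated prompts are distinct, and any subtuple of them is separated.

We claim that for separated prompts with $k\ge1$, the vector $(t_{x^j}-t_x)_{j\le k}$ has density at most $1$.

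If $k=1$, choose a token of $x$ that is absent from $x^1$, and condition on all other coordinates of $\theta$. The difference is then uniform on an interval of length one.

If $k\ge2$, the positions $i_j$ are distinct. Condition on all coordinates of $\theta$ except those of the tokens $x_{i_1},\dots,x_{i_k}$. The vector is then an affine image of a uniform point of $[0,1]^k$, with matrix $\mathrm{Id}-\mathbf 1\mathbf 1^\top$. Its determinant has absolute value $k-1\ge1$, which proves the claim.

**Step 3: Counting rivals.** Let $v$ be a rival of $x$. For each position, some kept prompt with answer $v$ agrees with $x$ there. Choose an inclusion-minimal collection of such prompts that covers all positions.

None of these prompts is $x$, since $y_x\ne v$. By minimality, each covers a position that the others do not, so they are separated. Assign each position to a member that covers it. This gives a partition $\pi$ and prompts $(x^I)_{I\in\pi}$ with $x^I_I=x_I$. Retain only the blocks in

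$$\pi'=\{I\in\pi:\ L_I(x)<M\}.$$

Now fix $v$, $\pi$ and a separated tuple $(x^I)_{I\in\pi'}$ with $x^I_I=x_I$. We bound the probability that the following four events all occur.

1. We have $y_x\ne v$, and $y_{x^I}=v$ for all $I\in\pi'$. This has probability at most $(\kappa/M)^{|\pi'|}$. Condition on any such $y$.
2. We have $\zeta_{y_x}\in J_x$. Given $\theta$ and $\zeta_v$, this has probability $w_x$.
3. We have $\zeta_v\in J_x$. Given $\theta$, this has probability $w_x$. Conditional on it, $\eta=\zeta_v-t_x$ is independent of $\theta$, and the law of $\theta$ is unchanged.
4. Every $x^I$ is kept, that is, $|t_{x^I}-t_x-\eta|\le\delta p_{x^I}/2$. By Step 2, this has conditional probability at most $\prod_{I\in\pi'}\delta p_{x^I}$.

Multiply these bounds and sum over the tuples. Since $\kappa\delta\le1$, the sum is at most

$$w_x^2\prod_{I\in\pi'}\frac{\kappa\delta L_I(x)}M\le w_x^2\prod_{I\in\pi}\min\Big\{1,\frac{L_I(x)}M\Big\}.$$

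There are $M$ answers and at most $\ell^\ell$ partitions. Using feasibility, $p_x\lambda_p(x)\le\Delta$, we obtain

$$\mathbb E\big[\mathbf 1[x\text{ kept}]\cdot\#\{\text{rivals of }x\}\big]\le\ell^\ell w_x^2\lambda_p(x)\le w_x\Delta/4 .$$

Let $G$ be the set of kept prompts with at most $\Delta/2$ rivals. Markov's inequality gives $\Pr[x\in G]\ge w_x/2$, so $\mathbb E|G|\ge\mu/2$.

If $\Delta<2$, the prompts in $G$ have no rivals, and $o=0$ recalls all of them. This proves the theorem in that case, which includes $B=0$.

**Step 4: Removing rivals when $\Delta\ge2$.** Let $x\ne x'$. Given $y$, both prompts are kept with probability $w_xw_{x'}$ if $y_x\ne y_{x'}$. If $y_x=y_{x'}$, Step 2 with $k=1$ bounds this probability by $w_x\delta p_{x'}=(\ell+2)w_xw_{x'}$. Hence $\mathbb E|G|^2\le\mu+(\ell+2)\mu^2$.

Let $k_0=\lfloor n/3\rfloor\ge n/4$, and choose $G'\subseteq G$ of size $\min\{|G|,k_0\}$. The inequality $\min\{u,k_0\}\ge u-u^2/(4k_0)$ gives

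$$\mathbb E|G'|\ge\frac\mu2-\frac{\mu+(\ell+2)\mu^2}{n}=\mu\Big(\frac12-\frac1n-\delta\Big)\ge\frac\mu3 .$$

Let $j=\lfloor\Delta/2\rfloor$. Independently of everything else, draw $2^B$ independent functions $o$. Their entries are independent, equal to $0$ with probability $1/(j+1)$ and to $-1$ otherwise.

By Step 1, a prompt $x\in G'$ is recalled if $o(x,y_x)=0$ and $o(x,v)=-1$ for each rival $v$. For one random $o$, this has probability at least

$$\frac1{j+1}\Big(1-\frac1{j+1}\Big)^j\ge\frac1{e\Delta}\ge\Delta^{-3}.$$

These events are independent over $x$. One random $o$ therefore succeeds on all of $G'$ with probability at least $\Delta^{-3k_0}\ge\Delta^{-n}=2^{-B}$. Some member of the family succeeds with probability at least $1-1/e>1/2$.

The expected number of recalled facts is thus at least $\mu/6$. The family was drawn independently of $y$, so some fixed family achieves this bound. ∎

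### A.5 Proofs of Corollaries 4.6 and 4.7

**Proof of Corollary 4.6.** The upper bound is trivial if $7R^{-1/3}>1$. Otherwise, apply Theorem 4.1 with $B=0$ and $n=\lceil7R^{2/3}N\rceil$. The expected accuracy is at most $7R^{-1/3}+2^{-N}=O(R^{-1/3})$.

For the lower bound, take $p_x=\alpha=R^{-1/3}$ for all $x$. Then $p_x\lambda_p(x)=\max\{\alpha^2,\alpha^3R\}=1$, so Theorem 4.5 applies with $\ell=2$ and $\kappa=e$.

To bound the dimension, replace the penalty $\mathbf 1[v\notin A_s]$ of each subject in (5) by $\Gamma\prod_{w\in A_s}(\zeta_v-\zeta_w)^2$. The $\zeta_v$ are almost surely distinct. For large $\Gamma$, this penalty vanishes on $A_s$ and is at least $1$ elsewhere, which is all that Step 1 uses.

Each subject row of $f$ is now a polynomial in $\zeta_v$ of degree at most $2R$. Together with the $R$ relation rows, this gives $\operatorname{rank}(f)\le3R+1$. ∎

**Proof of Corollary 4.7.** *Parts 1 and 3.* Let $p$ be feasible, with $|p|=\alpha N$. The names with $p_x<\alpha/4$ carry mass at most $|p|/4$. The names with $L_{\{i\}}(x)<\alpha\rho/(4\ell)$ for some $i$ carry mass at most $\ell V\cdot\alpha\rho/(4\ell)=|p|/4$. Some name lies in neither group. Its constraint in (4), applied to the partition into singletons, gives

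$$\frac{\alpha M}4\min\Big\{1,\frac{\alpha\rho}{4\ell M}\Big\}^{\ell}\le2^{B/(\alpha N)}.\tag{6}$$

For $B=0$, this implies $\alpha\le4/M$ or $\alpha^{\ell+1}\le4(4\ell)^\ell M^{\ell-1}/\rho^\ell$. Since also $\alpha\le1$, Theorem 4.4 proves part 1.

For part 3, Theorem 4.4 provides a feasible $p$ with $\alpha=\Omega(1)$. The left side of (6) is then $\Omega(\lambda)$, so $B=\Omega(N\log\lambda)$ for large $\lambda$. For an MLP, (3) gives $B\le(\ell+1)Vmb$, and the bound on $mb$ follows.

*Part 2.* The constant vector $p_x=1/M$ is always feasible, because $\lambda_p\le M$. We may therefore assume that $\alpha^*>1/M$. Put $\varepsilon=(\alpha^*M)^{-1/\ell}$. The definition of $\alpha^*$ and the assumption $M\le V$ give

$$\frac1V\le\varepsilon\le1,\qquad\frac{\alpha^*\rho}M\le\varepsilon,\qquad\frac{\alpha^*}M\le\varepsilon^\ell .$$

Given $x\in X$, the expected number of names agreeing with $x$ on $I$ is at most $1+N/V^{|I|}$. Call $x$ *typical* if, for every nonempty $I$, the actual number is at most $2^{\ell+1}(1+N/V^{|I|})$. By Markov's inequality and a union bound, at least half of the names are typical in expectation.

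Set $p_x=\alpha^*/2^{\ell+2}$ on typical names, and $p_x=0$ elsewhere. For typical $x$,

$$\frac{L_I(x)}M\le\frac12\Big(\frac{\alpha^*}M+\frac{\alpha^*\rho}M\,V^{1-|I|}\Big)\le\varepsilon^{|I|}.$$

Thus $\lambda_p(x)\le M\varepsilon^\ell=1/\alpha^*$, and $p$ is feasible for $B=0$ whenever it is nonzero. It follows that $\mathbb E\,\mathrm{Cap}_0\ge\alpha^*N/2^{\ell+3}$. Theorem 4.5 completes the proof. ∎
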